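# HIGH FREQUENCY MOMENTS VIA A SOFT MAXIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Andoni showed that, for every constant $k>2$, there is a random linear map $f$ from $\mathbb{R}^n$ to dimension $O(n^{1-2/k}\log n)$ such that, for each fixed $x$, the value $\|f(x)\|_\infty$ is within a constant factor of $\|x\|_k$ with probability at least $2/3$. We give a simpler, self-contained proof for the same map.

The lower bound on $\|f(x)\|_\infty$ comes from max-stability and the triangle inequality. The upper bound holds in expectation, and comes from Jensen's inequality and one integral. The proof does not separate big coordinates from small ones, does not rule out collisions, and does not use Bernstein's inequality.

A short addition shows that, with different constants, pairwise independent scaling variables and $O(\log n)$-wise independent hashing suffice. This confirms a conjecture from Andoni's paper.

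***Index Terms*—** sketching, frequency moments, dimension reduction, limited independence

## 1. INTRODUCTION

A linear sketch replaces a vector $x\in\mathbb{R}^n$ with a short vector $f(x)$, where $f$ is a random linear map drawn without knowledge of $x$. A basic question is how short $f(x)$ can be if it must still reveal the norm $\|x\|_k=(\sum_i|x_i|^k)^{1/k}$ approximately.

For $k>2$, the study of this question began with Alon, Matias and Szegedy [1]. Indyk and Woodruff [2] reached size $n^{1-2/k}$ up to logarithmic factors. For constant approximation, the bound $O(n^{1-2/k}\log n)$ was obtained in [3], and a matching lower bound for linear sketches in [4].

Building on [3, 5], Andoni [6] achieved this dimension with a sketch whose estimator is just $\|f(x)\|_\infty$. His sketch is now taught in courses [7], has been derandomized with constant update time [8], and underlies a recent $1+\epsilon$ approximation algorithm [9].

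**Main result.** We give a new proof of the main theorem of [6].

**Theorem 1.1.** *For every $k>2$ there is a constant $c=c(k)$ with the following property. For all integers $n\ge2$ and $m\ge cn^{1-2/k}\ln n$, there is a random linear map $f:\mathbb{R}^n\to\mathbb{R}^m$ such that every $x\in\mathbb{R}^n$ satisfies*

$$\Pr\Big[\tfrac14\|x\|_k\le\|f(x)\|_\infty\le30\|x\|_k\Big]\ge2/3.$$

For $n=1$ one takes the identity map. The constants are not optimized, and the upper one is larger than in [6].

The map rescales the coordinates at random and then hashes them into $m$ buckets. The simplest earlier analysis that we know is the one in [6]. It divides the rescaled coordinates into big and small ones. It bounds the number of big ones and shows that no two of them collide. It then bounds the Euclidean norm of the rescaled vector, and applies Bernstein's inequality to the small coordinates in every bucket.

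We replace these steps with two observations.

- The largest coordinate has $2m$ choices of bucket and sign. Whatever the other coordinates do, at most one of these choices shrinks the $\ell_\infty$ norm by more than a factor of 2. So the lower bound needs no estimate of the noise in a bucket.
- The standard soft-maximum bound on the expected largest bucket is a sum with one term per coordinate. These terms grow only linearly, so they can be averaged over the heavy-tailed scaling without truncation or good events.

The sketch and its use of max-stability are Andoni's. Its hashing step is one row of CountSketch [10], and max-stable variables were used earlier to sketch nonnegative signals [11]. The first observation extends the familiar sign-flipping argument, which by itself gives only probability $1/2$. The soft-maximum bound is a textbook device [12, Section 2.5]. Estimating a moment generating function at parameter $t$ separately below and above the scale $1/t$ goes back at least to Fuk and Nagaev [13]. The proof below relies on no result from these works.

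## 2. THE SKETCH AND ITS ANALYSIS

We recall the map of [6] and then prove Theorem 1.1.

### 2.1. Algorithm

For each $i\in[n]$, draw an exponential variable $u_i$, with $\Pr[u_i>a]=e^{-a}$, and a uniform pair $(h(i),\sigma_i)\in[m]\times\{\pm1\}$. All draws are independent. With $e_1,\dots,e_m$ the standard basis of $\mathbb{R}^m$, set

$$y_i=x_i/u_i^{1/k},\qquad f(x)=z=\sum_{i=1}^n\sigma_i\,y_i\,e_{h(i)}.$$

### 2.2. Analysis

By homogeneity, assume that $\|x\|_k=1$. Let $t=\frac12\ln m$. For large enough $c$,

$$t\ge1,\qquad t^ke^t\le m,\qquad \frac{k}{k-2}\,n^{1-2/k}\le\frac mt.\tag{1}$$

The first two inequalities hold because $m\ge c\ln2$ is large. For the third, $m/\ln m$ is increasing and $\ln(cn^{1-2/k}\ln n)\le(2+\log_2c)\ln n$, so $m/\ln m\ge n^{1-2/k}\cdot c/(2+\log_2c)$.

The first two claims concern the hashing step alone.

**Claim 2.1.** *For every fixed $y$, we have $\Pr_{h,\sigma}\big[\|z\|_\infty<\frac12\|y\|_\infty\big]\le\frac1{2m}$.*

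*Proof.* Choose $i$ with $|y_i|=\|y\|_\infty$, and fix the buckets and signs of all other coordinates. Then $z$ is one of the $2m$ equally likely points $w\pm y_ie_j$, where $w$ is fixed and $j\in[m]$. Any two of these points are at $\ell_\infty$ distance at least $|y_i|$. By the triangle inequality, at most one has norm below $|y_i|/2$. □

For the upper bound, define

$$\psi(s)=\frac1t\ln\Big(1+\frac{\cosh(ts)-1}{m}\Big).$$

**Claim 2.2.** *For every fixed $y$, we have $\mathbb{E}_{h,\sigma}\|z\|_\infty\le\frac{\ln(2m)}t+\sum_i\psi(|y_i|)$.*

*Proof.* Coordinate $i$ adds $\pm y_i$ to $z_j$ with probability $\frac1{2m}$ each, and adds $0$ otherwise. By independence,

$$\mathbb{E}\,e^{\pm tz_j}=\prod_i\Big(1+\frac{\cosh(ty_i)-1}m\Big)=e^{t\sum_i\psi(|y_i|)}.\tag{2}$$

By Jensen's inequality,

$$e^{t\,\mathbb{E}\|z\|_\infty}\le\mathbb{E}\sum_j\big(e^{tz_j}+e^{-tz_j}\big)=2m\,e^{t\sum_i\psi(|y_i|)}.$$

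Now take logarithms. □

It remains to average over the scaling.

**Claim 2.3.** $\mathbb{E}\sum_i\psi(|y_i|)\le3$.

*Proof.* Let $N(s)=\sum_i\Pr[|y_i|>s]$. Since $\Pr[|y_i|>s]=\Pr[u_i<|x_i|^k/s^k]\le|x_i|^k/s^k$, we have $N(s)\le\min(n,s^{-k})$. As $\psi(0)=0$,

$$\mathbb{E}\sum_i\psi(|y_i|)=\int_0^\infty\psi'(s)N(s)\,ds,\qquad\text{where}\quad\psi'(s)=\frac{\sinh(ts)}{m-1+\cosh(ts)}.$$

By (1), each of the following ranges contributes at most $1$.

- On $[0,1/t]$ we have $\psi'(s)\le2ts/m$, and
$$\int_0^\infty2sN(s)\,ds\le\int_0^\infty2s\min(n,s^{-k})\,ds=\frac k{k-2}\,n^{1-2/k}\le\frac mt.\tag{3}$$
- On $[1/t,1]$ we have $\psi'(s)N(s)\le(e^t/m)\,t^k\le1$.
- On $[1,\infty)$ we have $\psi'(s)N(s)\le s^{-k}\le s^{-2}$. □

*Proof of Theorem 1.1.* Since $\ln(2m)/t\le3$, Claims 2.2 and 2.3 give $\mathbb{E}\|z\|_\infty\le6$. By Markov's inequality, $\Pr[\|z\|_\infty>30]\le1/5$.

For the lower bound we use max-stability: for every $s>0$,

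$$\Pr[\|y\|_\infty\le s]=\prod_ie^{-|x_i|^k/s^k}=e^{-1/s^k}.\tag{4}$$

Taking $s=1/2$ and applying Claim 2.1 gives $\Pr[\|z\|_\infty<1/4]\le e^{-4}+\frac1{2m}$. As $t\ge1$ forces $m\ge8$, the total failure probability is at most $\frac15+e^{-4}+\frac1{16}<\frac13$. □

## 3. FURTHER PROPERTIES OF THE SKETCH

The proof of Theorem 1.1 is complete. We now apply the same calculation to two other topics from [6]: better approximation and less randomness.

We keep $\|x\|_k=1$, and use the standard CountSketch variance bound in place of Claim 2.1. Let $i$ be the first index with $|y_i|=\|y\|_\infty$, and let $\xi=z_{h(i)}-\sigma_iy_i$. Then

$$\|z\|_\infty\ge\|y\|_\infty-|\xi|,\qquad\mathbb{E}\,\xi^2\le\frac{\mathbb{E}\|y\|_2^2}m\le\frac k{(k-2)\,c\ln2}.\tag{5}$$

Indeed, the random signs cancel the cross terms in $\mathbb{E}\,\xi^2$, and $\mathbb{E}\|y\|_2^2$ is the first integral in (3). This requires only that the pairs $(h(l),\sigma_l)$ be 3-wise independent, and independent of $u$.

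**Better approximation.** For each fixed $\epsilon$, we recover the $1+\epsilon$ approximation noted in [6]. We do not track how the dimension depends on $\epsilon$.

**Claim 3.1.** *Let $0<\epsilon<1/2$. If $c$ is large enough in terms of $k$ and $\epsilon$, then $\mathbb{E}\big|\|z\|_\infty-\|y\|_\infty\big|=O(\epsilon)$.*

*Proof.* The proof of Claim 2.2 works for every $t>0$, even one that depends on $y$. In this proof only, take

$$t=\frac{(1-\epsilon)\ln m}{\|y\|_\infty+\epsilon}\le T:=\frac{\ln m}\epsilon.$$

Then $\psi'(s)\le2Ts/m$ for $s\le1/T$, and $\psi'(s)\le m^{-\epsilon}$ for $s\le\|y\|_\infty$. Hence, for large $c$,

$$\mathbb{E}\sum_i\psi(|y_i|)\le\frac Tm\int_0^\infty2sN(s)\,ds+m^{-\epsilon}\int_{1/T}^\infty s^{-k}\,ds\le\epsilon.$$

By (4), $\mathbb{E}\|y\|_\infty=\Gamma(1-1/k)<2$. So Claim 2.2 shows that $D=\|z\|_\infty-\|y\|_\infty$ satisfies $\mathbb{E}D\le O(\epsilon)$. Finally, (5) gives $|D|\le D+2|\xi|$, and $\mathbb{E}|\xi|\le\epsilon$ for large $c$. □

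By (4), $\|y\|_\infty$ has finite variance when $k>2$. So the average of $O_k(\epsilon^{-2})$ independent copies of $\|z\|_\infty/\Gamma(1-1/k)$ is $1\pm O(\epsilon)$ with probability at least $2/3$, by Chebyshev's and Markov's inequalities.

**Limited independence.** Andoni [6, Section 3] conjectured that $O(\log n)$-wise independent variables $u_i$ suffice for his sketch. The derandomizations in [6, 8] use pseudorandom generators instead. The earlier sketch of [3] does use pairwise independent scalings, but with a different estimator.

Claim 2.3 uses no independence among the $u_i$, which leads to a short proof of the conjecture. As in Theorem 1.1, we work with exact real numbers.

**Theorem 3.2.** *Let $k>2$, $n\ge2$ and $m\ge cn^{1-2/k}\ln n$, with $c=c(k)$ large enough. Let $q$ be the least even integer with $q\ge\ln m$. In Section 2.1, assume only that the $u_i$ are pairwise independent, that the pairs $(h(i),\sigma_i)$ are $q$-wise independent, and that the two families are independent of each other. Then every $x\in\mathbb{R}^n$ satisfies*

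$$\Pr\Big[\tfrac18\|x\|_k\le\|f(x)\|_\infty\le100\|x\|_k\Big]\ge2/3.$$

*Proof.* Let $\|x\|_k=1$ and $t=\frac12\ln m$, so that $4\le q\le4t$. Fix $y$, and write $\Psi=\sum_i\psi(|y_i|)$.

With fully independent hashing, (2) gives $\mathbb{E}\,e^{t(|z_j|-\Psi)}\le2$. Since $\max(a,0)^q\le q!\,e^a$ and $2\,q!\le q^q$, Minkowski's inequality gives

$$(\mathbb{E}\,z_j^q)^{1/q}\le\Psi+q/t\le\Psi+4.$$

This moment is unchanged under $q$-wise independence. Hence

$$\mathbb{E}_{h,\sigma}\|z\|_\infty\le\Big(\sum_j\mathbb{E}\,z_j^q\Big)^{1/q}\le m^{1/q}(\Psi+4)\le e(\Psi+4).$$

By Claim 2.3, $\mathbb{E}\|z\|_\infty\le7e<20$, and so $\Pr[\|z\|_\infty>100]\le1/5$.

For the lower bound we use the second moment method. Let $\lambda_i=4^k|x_i|^k$ and $Y=\sum_ie^{\lambda_i}\mathbf{1}[u_i<\lambda_i]$. The $i$-th term has mean and variance both equal to $e^{\lambda_i}-1$. By pairwise independence, $\operatorname{Var}Y=\mathbb{E}Y\ge\sum_i\lambda_i\ge16$. Chebyshev's inequality gives

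$$\Pr[\|y\|_\infty\le1/4]=\Pr[Y=0]\le1/16.$$

By (5), $\Pr[|\xi|>1/8]\le1/16$ for large $c$. Outside these two events, $\|z\|_\infty\ge1/8$. The total failure probability is at most $\frac15+\frac18<\frac13$. □

## 4. DISCUSSION

One can read $\psi(s)$ as the cost of hashing a coordinate of size $s$. The three ranges in Claim 2.3 then show what became of the steps of the original proof.

For $s\le1/t$ the cost is quadratic. This range does the work of Bernstein's inequality, and it is the only one that requires dimension $n^{1-2/k}\log n$. For $1/t\le s\le1$ the slope is at most $m^{-1/2}$, which takes the place of the collision argument. For $s\ge1$ the slope is at most $1$. This is why no truncation is needed: the scaling factors have no exponential moments, but we take the logarithm before averaging over them.
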